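\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Convex foliations without short orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every convex foliation between concentric balls of radii $1$ and $R$ in $\R^d$ is crossed by a descent trajectory of length at most $R^{4/3}$, and that no smaller exponent works in all dimensions. When $R$ is exponentially large in $d$, all crossing trajectories can be longer than $R$ by a factor exponential in $d$. The examples are sublevel sets of $C^\infty$ convex functions.
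\end{abstract}

\section{Introduction}

The gradient orbits of a smooth function depend only on its level sets. For a quasiconvex function $f$ on $\R^d$, this leads to the system
\[
\dot x\in -N_{[f\le f(x)]}(x),
\]
which makes sense for any convex foliation $\{S_t\}_{t\in[a,b]}$, smooth or not. Daniilidis, Drusvyatskiy and Lewis \cite{DDL} showed that every point $x_0$ of the foliation is joined to the innermost set $S_a$ by a trajectory of length
\begin{equation}\label{eq:K}
L\le K_d\,\dist(x_0,S_a),
\end{equation}
where $K_d$ depends only on the dimension.

The constant in \eqref{eq:K} must accommodate the worst starting point. Since there is a trajectory from every point, one may hope for a much better estimate for a typical trajectory, or at least for a well chosen one. In this note we ask how long the \emph{shortest} trajectory from $\partial S_b$ to $S_a$ can be.

Suppose the foliation lies between concentric balls of radii $1$ and $R$. A classical estimate bounds all lengths by $R^2/2$, and in high dimensions this is the right order for the longest trajectory. We show that the shortest one has length at most
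\[
\min\big\{R^{4/3},\ \sqrt{2K_d}\,R\big\}.
\]
Our main result supplies lower bounds, using $C^\infty$ convex functions. For fixed $\varepsilon>0$ and $d\ge R^\varepsilon$, all trajectories crossing the foliation can have length at least $c_\varepsilon R^{4/3}$, so the exponent $4/3$ is sharp. For $R\ge 10^9\,16^d$, all of them can have length at least $10^{-9}\,2^{d/12}R$. Thus no choice of the starting point on the outer leaf, random or optimal, removes an exponential factor from \eqref{eq:K}. As a by-product we obtain a smooth convex function on $\ell^2$ whose sublevel sets shrink to a point in norm, although no nonconstant gradient orbit has finite length.

Earlier work on lengths concerns the longest trajectory. Finiteness of $K_d$, with a bound $2^{O(d\log d)}$, goes back to Manselli and Pucci \cite{MP}; see also \cite{DDDL,LMV}. Gupta, Balakrishnan and Ramdas \cite{GBR} give a lower bound of order $\sqrt d$. We also recall an informal announcement by S.~Bubeck of exponential upper and lower bounds on $K_d$, from unpublished work with O.~Angel, T.~Merch\'an and F.~Nazarov. We do not use it, and we claim no novelty for the exponential behaviour of a single orbit. Convex functions whose orbits spiral or oscillate were built in \cite{DLS,BP,DHL}. Those examples are planar, so their orbits are short.

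One long trajectory says little about the others. Descent maps each leaf onto every inner leaf, so the other trajectories cannot all be steered close to the long one. We instead use three stages. The first sends a flat disc along a long helix, and makes long every trajectory that lands in a fixed cap of an intermediate sphere. The second gathers the complement of that cap into one point. The third gives this point a long trajectory. Balancing the first stage against the third produces the exponent $4/3$. We carry out the construction with finitely many projections, as in the catching up algorithm of \cite{M77,DDL}, and smooth it at the end.

\section{Short trajectories of convex foliations}

Throughout, $d\ge2$ and $R\ge2$. We write $B$ for the closed unit ball of $\R^d$, and $N_C(x)$ and $P_C(x)$ for the normal cone and the metric projection of a closed convex set $C$. Apart from the word ``full'', the following terminology is that of \cite{DDL}.

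\begin{definition}[Foliations and full trajectories]
A \emph{convex foliation} is a family $\{S_t\}_{t\in[a,b]}$ of nonempty closed convex sets such that $S_s\subset\inter S_t$ for $s<t$ and the leaves $\partial S_t$ cover $S_b\setminus\inter S_a$. Let $S_x$ be the member whose boundary contains $x$. A \emph{trajectory} is an absolutely continuous curve $\gamma$ along which $S_\gamma$ strictly decreases and $\dot\gamma\in-N_{S_\gamma}(\gamma)$ almost everywhere. It is \emph{full} if it runs from $\partial S_b$ to $\partial S_a$.
\end{definition}

A full trajectory issues from every point of $\partial S_b$ \cite[Theorem~2.6]{DDL}, and it meets each leaf exactly once. If $S_b$ is bounded, then $t\mapsto S_t$ is continuous in the Hausdorff distance $d_H$ \cite[Claim~2.7]{DDL}. Along a trajectory, the distance to any later point, and to any point of $S_a$, is nonincreasing. By \cite[Theorem~3.3]{DDDL}, the length of such a curve is at most a dimensional constant times its diameter. Hence \eqref{eq:K} holds for all trajectories from $x_0$ to $S_a$, and we let $K_d\ge1$ be the least constant with this property.

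We will also need the discrete counterparts of these objects.

\begin{definition}[Chains and polygons]
A \emph{chain} from $C_0$ to $C_N$ is a sequence $C_0\supset C_1\supset\dots\supset C_N$ of compact convex sets with nonempty interior. A \emph{polygon} of the chain is a sequence with $x_0\in\partial C_0$ and $x_i=P_{C_i}(x_{i-1})$. Its \emph{length} is $\sum_i\|x_i-x_{i-1}\|$.
\end{definition}

Note that $x_i\in\partial C_i$ for all $i$. Moreover, \emph{every point of $\partial C_N$ is the endpoint of a polygon}: given $x_i$, take for $x_{i-1}$ the last point of $C_{i-1}$ on an outer normal ray to $C_i$ at $x_i$.

The next two estimates are standard in the theory of the sweeping process \cite{M77,KM}. We include their proofs.

\begin{lemma}[Inner ball]\label{lem:ball}
A polygon, or an arc of a trajectory, that runs from $x$ to $y$ through sets containing $\rho B$, $\rho>0$, has length at most $(\|x\|^2-\|y\|^2)/(2\rho)$.
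\end{lemma}
\begin{proof}
If $\rho B\subset C$ and $v\in N_C(z)$, then $\langle v,z\rangle\ge\rho\|v\|$. Therefore $\frac{d}{d\tau}\|\gamma\|^2\le-2\rho\|\dot\gamma\|$ and $\|x_{i-1}\|^2\ge\|x_i\|^2+2\rho\|x_{i-1}-x_i\|$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
Consider a convex foliation and a chain whose members all contain $B$ and lie in $RB$. Let $b=t_0>\dots>t_N\ge a$, and suppose that $d_H(S_t,C_i)\le\delta$ for $t\in[t_i,t_{i-1}]$ and $1\le i\le N$. If $(x_i)$ is a polygon and a full trajectory $\gamma$ meets $\partial S_{t_i}$ at $y_i$, then
\[
\|y_i-x_i\|^2\le\|y_0-x_0\|^2+2\delta R^2\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Since $x_{i-1}-x_i\in N_{C_i}(x_i)$ and $\dist(y_{i-1},C_i)\le\delta$, we have
\[
\|y_{i-1}-x_i\|^2-\|y_{i-1}-x_{i-1}\|^2\le2\langle x_{i-1}-x_i,\,y_{i-1}-x_i\rangle\le2\delta\|x_{i-1}-x_i\|.
\]
Between $y_{i-1}$ and $y_i$ we have $\dist(x_i,S_\gamma)\le\delta$, whence $\frac{d}{d\tau}\|\gamma-x_i\|^2\le2\delta\|\dot\gamma\|$. Now sum, noting that both lengths are at most $R^2/2$ by Lemma~\ref{lem:ball}.
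\end{proof}

\begin{theorem}[Short trajectories exist]\label{thm:upper}
Every convex foliation in $\R^d$ with $B\subset S_a$ and $S_b\subset RB$ has a full trajectory of length at most $\min\{R^{4/3},\sqrt{2K_d}\,R\}$.
\end{theorem}
\begin{proof}
Fix $0<\rho<R$ and $\rho'>\rho$. We find a full trajectory of length at most
\begin{equation}\label{eq:split}
\frac{R^2-\rho^2}{2\rho}+\min\Big\{\frac{\rho'^2}{2},\ K_d\,\rho'\Big\}.
\end{equation}
By Lemma~\ref{lem:ball} and \eqref{eq:K}, the second term bounds the length of any trajectory from a point of $\rho'B$ to $S_a$. Put $r(t)=\dist(0,\partial S_t)$. If $r(a)\ge\rho$, any full trajectory will do, by Lemma~\ref{lem:ball}. If $r(b)\le\rho$, start at a point of $\partial S_b$ nearest to the origin.

Otherwise $r(t)=\rho$ for some $t\in(a,b)$. Choose $z\in\partial S_t$ with $\|z\|=\rho$. A partition of $[t,b]$ defines a chain $(S_{t_i})$, and some polygon of this chain ends at $z$. Let $\gamma$ be a full trajectory with the same starting point. If the partition is fine enough, Lemma~\ref{lem:comp} shows that $\gamma$ meets $\partial S_t$ inside $\rho'B$. Its length up to that point is at most the first term of \eqref{eq:split}.

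To finish, take $\rho=R^{2/3}$ or $\rho=R/\sqrt{2K_d}$, and $\rho'$ sufficiently close to $\rho$.
\end{proof}

\begin{remark}\label{rem:exp}
The factor $\sqrt{2K_d}$ is at most exponential. Parametrize a trajectory by arclength, and let $N$ and $T$ be the normal and tangent cones at $\gamma(s)$ to the convex hull of its remaining part. By \cite[Corollary~4.5 and Theorem~4.11]{LMV}, we have $-T\subset N$, and for almost every $s$ the mean width of this hull decreases at rate at least $2\int_{N\cap\partial B}|\langle\theta,\dot\gamma(s)\rangle|\,d\theta$. Here $d\theta$ is the uniform probability measure. Moreau's decomposition gives $B\subset(N\cap B)-(N\cap B)$. The inequality $\operatorname{vol}(C-C)\le4^d\operatorname{vol}C$ of \cite{RS} then shows that $N\cap\partial B$ has measure at least $4^{-d}$. An equatorial band of half-width $\eta$ has measure $O(\eta\sqrt d)$, so the rate is at least a constant times $16^{-d}/\sqrt d$. Hence $K_d=O(\sqrt d\,16^d)$.
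\end{remark}

\section{Foliations with only long trajectories}

Identify $\R^{d-1}$ with the hyperplane $E=\{x_d=0\}$, and call a set \emph{symmetric} if it is invariant under the reflection in $E$. Symmetry is needed only for Corollary~\ref{cor:hilbert}. Our examples will have the following form.

\begin{definition}[Profiles]
A function $g\colon\R^d\to[0,\infty)$ is an \emph{$R$-profile} if the following hold.
\begin{enumerate}
\item We have $g(x)=\|x\|$ outside a compact subset of $\{1<\|x\|<R\}$.
\item Away from the origin, $g$ is $C^\infty$, $\nabla g\ne0$, and $\nabla^2g$ is positive definite on $(\nabla g)^\perp$.
\item The sets $S_t=[g\le t]$, $1\le t\le R$, are symmetric and form a convex foliation with $S_1=B$ and $S_R=RB$.
\end{enumerate}
We write $\ell(g)$ for the infimum of the lengths of the full trajectories of this foliation.
\end{definition}

The norm is an $R$-profile with $\ell=R-1$. Any profile can be made convex by relabelling its levels, as in \cite{F}. Indeed, by compactness there is $\Lambda>0$ such that $\nabla^2g+\Lambda\nabla g\nabla g^{T}$ is positive definite on $\{1\le\|x\|\le R\}$. Consequently, for smooth, convex, nondecreasing $\varphi$,
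\begin{equation}\label{eq:fenchel}
\varphi''\ge\Lambda\varphi'\ \text{ on }[1,R]\quad\Longrightarrow\quad\varphi\circ g\ \text{ is convex.}
\end{equation}
In particular, the trajectories of the foliation are arcs of gradient orbits of the $C^\infty$ convex function $\exp(\Lambda g^2)$.

The construction is driven by curves along which a normal disc can be carried. Up to orientation, the next condition is a quantitative form of the strong self-contractedness of \cite{DDDL}.

\begin{definition}[Thick curves]
Let $0<\rho\le1$. A smooth regular curve $\xi$ on $[0,1]$, with unit tangent $u$, is \emph{$\rho$-thick} if its diameter is at most $3$ and
\[
\langle u(t),\xi(t)-\xi(s)\rangle>\rho\,\|u(t)-u(s)\|\qquad\text{whenever }s<t.
\]
\end{definition}

Our thick curves are screw lines in the sense of \cite{vNS}. The use of geometrically spaced scales is familiar from snowflake embeddings \cite{A}.

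\begin{lemma}[Long thick curves]\label{lem:helix}
Let $n\ge1$ be an integer.
\begin{enumerate}
\item[(i)] For each integer $q\ge5$, there is a $\rho$-thick curve in $\R^{2nq}$ of length at least $5^{-n}q^{n/2}$, with $\rho=25^{-n}q^{-n/2}$.
\item[(ii)] For $(\mu,q)=(2,8)$ and for $(\mu,q)=(4,256)$, there is a $\rho$-thick curve in $\R^{2n+1}$ of length $\mu^{n/2}$, with $\rho=(\sqrt\mu/q)^n/100$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider $\xi(t)=\big(vt,(a_\nu e^{i\omega_\nu t})_\nu\big)$, with real $v,a_\nu$ and frequencies $0<\omega_\nu\le q^n$. Its speed $V$ is constant, with $V^2=v^2+\sum a_\nu^2\omega_\nu^2$. For $\tau=t-s\in(0,1]$ we have $\|u(t)-u(s)\|\le2\min\{q^n\tau,1\}$ and
\[
\langle\dot\xi(t),\xi(t)-\xi(s)\rangle=m(\tau):=v^2\tau+\sum_\nu a_\nu^2\omega_\nu\sin(\omega_\nu\tau).
\]
So the thickness inequality holds for every $\rho<\kappa/(2V)$, provided that
\begin{equation}\label{eq:margin}
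m(\tau)\ge\kappa\min\{q^n\tau,1\}\qquad\text{on }(0,1].
\end{equation}

(i) We first check that $F(\theta)=\sum_{j=1}^q\sin(j\theta)/j$ satisfies
\[
|F|\le3\ \text{ on }\R,\qquad F(\theta)\ge\tfrac14\min\{q\theta,1\}\ \text{ on }[0,1].
\]
For $0<\theta\le\pi$, Abel summation of the tail of the full series gives
\[
\Big|F(\theta)-\frac{\pi-\theta}2\Big|\le\frac1{q\sin(\theta/2)}.
\]
This yields $|F|\le\pi/2+\pi/3$ when $q\theta\ge3$, while $|F|\le q\theta$ always. For $\pi/q\le\theta\le1$ it yields $F\ge(\pi-1)/2-1/(0.47\pi)>1/4$. For $\theta\le\pi/q$ all terms of $F$ are nonnegative, and those with $j\le q/2$ give $F\ge\lfloor q/2\rfloor\,2\theta/\pi\ge q\theta/4$.

Now omit the linear coordinate, and use amplitudes $(25q)^{-k/2}/j$ and frequencies $jq^k$, for $0\le k<n$ and $1\le j\le q$. Then $\|\xi\|^2\le2$ and $25^{-n}q^n\le V^2\le2q^n$, and
\[
m(\tau)=\sum_{k<n}25^{-k}F(q^k\tau).
\]
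Let $k<n$ be the largest index with $q^k\tau\le1$. Earlier terms are nonnegative. If $k<n-1$, term $k$ is at least $25^{-k}/4$, and the later terms sum to at least $-25^{-k}/8$. If $k=n-1$, term $k$ is at least $25^{-k}\min\{q^n\tau,1\}/4$. Thus \eqref{eq:margin} holds with $\kappa=3\cdot25^{-n}$, which suffices because $3>2\sqrt2$.

(ii) Take $v=1$, frequencies $q^k$, and amplitudes $\sqrt{(\mu-1)\mu^k}\,q^{-k}$, for $0\le k<n$. Then $V^2=\mu^n$, the squared diameter is at most $\mu+4(\mu-1)\sum_{k\ge1}(\mu/q^2)^k<9$, and
\[
m(\tau)=\tau+(\mu-1)\sum_{k<n}(\mu/q)^k\sin(q^k\tau).
\]
Let $j$ be the number of indices $k<n$ with $q^k\tau\le1$. These terms, together with $\tau$, contribute at least $\mu^j\tau\sin1\ge0.84\,\mu^j\tau$. If $j<n$, then $q^j\tau>1$. Use $\sin x\ge-x/4$, valid for $x\ge0$, on term $j$, and $\sin x\ge-1$ on the later terms. Together they contribute at least
\[
-(\mu-1)\Big(\frac14+\frac{\mu}{q-\mu}\Big)\mu^j\tau\ge-0.8\,\mu^j\tau.
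\]
Hence $m(\tau)\ge\mu^j\tau/25$, and \eqref{eq:margin} holds with $\kappa=(\mu/q)^n/25$.
\end{proof}

We can now state and prove the lower bounds.

\begin{theorem}[All full trajectories can be long]\label{thm:main}
For every $\varepsilon\in(0,1/3)$ there is $c_\varepsilon>0$ such that the following hold for all $d\ge2$ and $R\ge2$.
\begin{enumerate}
\item[(a)] If $d\ge R^\varepsilon$, some $R$-profile on $\R^d$ has $\ell(g)\ge c_\varepsilon R^{4/3}$.
\item[(b)] If $R\ge10^9\,16^d$, some $R$-profile on $\R^d$ has $\ell(g)\ge10^{-9}\,2^{d/12}R$.
\item[(c)] In all cases, some $R$-profile on $\R^d$ has $\ell(g)\ge c_\varepsilon R\min\{R^{1/3-\varepsilon},e^{c_\varepsilon d}\}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} We begin by lengthening all polygons that end in a cap.

\begin{claim}\label{cl:cap}
Suppose $E$ contains a $\rho$-thick curve of length $V$, and put $\lambda=13/\rho$. Then there are a chain of symmetric sets from $\lambda B$ to $B$ and a unit vector $e\in E$ such that every polygon whose endpoint $y$ satisfies $\langle y,e\rangle\ge1/2$ has length at least $V/(2\rho)$.
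\end{claim}
\begin{proof}
Dilate the curve by $3/\rho$, and translate it so that $\xi(0)=u(0)=:e$. For a large integer $N$, write $\xi_i=\xi(i/N)$ and $u_i=u(i/N)$. Thickness now reads
\[
m_{ij}:=\langle u_j,\xi_j-\xi_i\rangle>3\|u_j-u_i\|\qquad\text{for }i<j.
\]
For $0\le i\le N$, define
\begin{gather*}
H_i=\{x:\langle x-\xi_i,u_i\rangle\le0\},\qquad A_i=\lambda B\cap H_i\cap\dots\cap H_N,\\
D_i=\{\xi_i+w:\ w\perp u_i,\ \|w\|\le2\}.
\end{gather*}
Since $\langle\xi_j,u_j\rangle\ge3\|u_j-u_0\|+\langle u_0,u_j\rangle\ge1$, each $H_j$ contains $B$. Our chain is
\[
\lambda B\supset A_N\supset\dots\supset A_0\supset B.
\]
The discs $D_i$ lie in $(3+9/\rho)B\subset\inter\lambda B$. For $x=\xi_i+w\in D_i$ and $j>i$, we have
\begin{equation}\label{eq:depth}
\langle x-\xi_j,u_j\rangle=-m_{ij}+\langle w,u_j-u_i\rangle\le-m_{ij}/3<0.
\end{equation}
Therefore $D_i\subset\partial A_i$, the normal cone to $A_i$ at each point of $D_i$ is $\R_+u_i$, and $D_i\subset\inter A_{i+1}$ for $i<N$.

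Take a polygon ending at $y$, with $\langle y,e\rangle\ge1/2$, and let $z_i$ be its vertex on $\partial A_i$. We show by induction that $z_i\in D_i$. The ray $\R_+y$ meets $\partial A_0$ only at $z_0$, and it meets $D_0$ at $y/\langle y,e\rangle$. Hence $z_0=\xi_0+w_0\in D_0$, with $\|w_0\|\le\sqrt3$.

Suppose $z_i=\xi_i+w_i\in D_i$. Then $z_{i+1}$ is the unique point at which the ray $z_i+\R_+u_i$ meets $\partial A_{i+1}$. For large $N$ we have $\langle u_i,u_{i+1}\rangle>0$, so this ray meets $\partial H_{i+1}$ at a point $\xi_{i+1}+w_{i+1}$. If $\pi$ denotes the orthogonal projection onto $u_i^\perp$, then
\[
\pi w_{i+1}=w_i-\pi(\xi_{i+1}-\xi_i),\qquad|\langle w_{i+1},u_i\rangle|\le\|w_{i+1}\|\,\|u_{i+1}-u_i\|.
\]
Now $\|\pi(\xi_{i+1}-\xi_i)\|=O(N^{-2})$ and $\|u_{i+1}-u_i\|=O(N^{-1})$. By Pythagoras, $\|w_{i+1}\|\le\|w_i\|+C/N^2$, where $C$ depends only on the curve. Choosing $N$ with $\sqrt3+C/N\le2$, we obtain $\xi_{i+1}+w_{i+1}\in D_{i+1}\subset\partial A_{i+1}$. This point is therefore $z_{i+1}$, and the induction is complete.

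By \eqref{eq:depth}, $\|z_{i+1}-z_i\|\ge m_{i,i+1}/3$. As $N\to\infty$, the sum $\sum_im_{i,i+1}$ tends to $3V/\rho$, the length of the dilated curve. The claim follows for large $N$.
\end{proof}

Next we deal with the polygons that miss the cap.

\begin{claim}\label{cl:all}
Suppose $E$ contains a $\rho$-thick curve of length $V$ and a $\rho'$-thick curve of length $V'$. Put $R_0=144\cdot13^2/(\rho\rho')$. Then there is a chain of symmetric sets from $R_0B$ to $B$ all of whose polygons have length at least $\min\{V,\rho V'\}/(2\rho\rho')$.
\end{claim}
\begin{proof}
Take the chain of Claim~\ref{cl:cap} for the first curve, and prolong it by $B\supset T\supset B'$, where
\[
p=\tfrac23e,\qquad z=\tfrac56e,\qquad B'=z+\tfrac1{72}B,\qquad T=\conv(\{p\}\cup B').
\]
If $y\in\partial B$ and $\langle y,e\rangle\le1/2$, then for every $x\in B'$ we have
\[
\langle y-p,x-p\rangle\le\tfrac16\langle y-p,e\rangle+\tfrac1{72}\|y-p\|\le-\tfrac1{36}+\tfrac2{72}=0.
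\]
Thus $P_T(y)=p$. Consequently every polygon of the prolonged chain has length at least $V/(2\rho)$, or else ends at the point $P_{B'}(p)=z-e/72$.

The second curve gives a chain from $\lambda'B$ to $B$, with $\lambda'=13/\rho'$, and a unit vector $e'\in E$. Projections onto symmetric convex sets preserve $E$. Working with the sections of the chain by $E$, we therefore find a polygon in $E$ that ends at $e'$. Its length is at least $V'/(2\rho')$. After an orthogonal transformation preserving $E$, we may assume that it starts at $-\lambda'e$.

The similarity $x\mapsto72\lambda'(x-z)$ sends $B'$ to $\lambda'B$, sends $z-e/72$ to $-\lambda'e$, and sends $\lambda B$ into $144\lambda\lambda'B=R_0B$. Form the chain consisting of $R_0B$, the image of the prolonged chain, and the second chain. Each of its polygons has length at least
\[
\min\Big\{\frac{72\lambda'V}{2\rho},\ \frac{V'}{2\rho'}\Big\}\ge\frac{\min\{V,\rho V'\}}{2\rho\rho'}.\qedhere
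\]
\end{proof}

It remains to pass from chains to profiles. Interpolation of nested convex sets is a familiar source of counterexamples \cite{BDLM,BP}. Here the interpolation must also follow all the polygons.

\begin{claim}\label{cl:smooth}
Let $C_0\supset\dots\supset C_N$ be a chain of symmetric sets from $(R/2)B$ to $rB$, where $2\le r<R/2$. Then there is an $R$-profile for which the full trajectory from each $x\in\partial(RB)$ is at least half as long as the polygon from $x/2$.
\end{claim}
\begin{proof}
Set $Q_t=tB$ for $0<t\le r$ and for $t\ge R/2$. Divide $[r,R/2]$ into $N$ equal intervals. As $t$ descends through the $i$-th interval from the top, let $Q_t=C_{i-1}\cap(C_i+sB)$, with $s$ decreasing affinely from $R$ to $0$. The projection of a point $y\in C_{i-1}$ onto $C_i+sB$ lies on the segment $[y,P_{C_i}(y)]\subset C_{i-1}$, so it equals $P_{Q_t}(y)$. Two facts follow. First, $t\mapsto Q_t$ is Lipschitz for $d_H$. Second, if a partition $R=t_0>\dots>t_M=1$ contains the $N+1$ division points, then the polygon of $(Q_{t_j})$ from $x$ visits, at those points, the vertices of the polygon of $(C_i)$ from $x/2$.

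Let $h(t,\cdot)$ be the support function of $Q_t$, and put $h(t,u)=t\|u\|$ for $t\le0$. We regularize it by averaging over levels and rotations (cf.\ \cite{S}). For $0<\eta<1/2$, define
\[
h_\eta(t,u)=(1-\eta)\int_{\R}\int_{SO(d)}h(t-s,Uu)\,\alpha(s)\beta(U)\,dU\,ds+\eta\,t\|u\|.
\]
Here $\alpha$ and $\beta$ are smooth probability densities supported within $\eta$ of $0$ and of the identity. We take $\alpha$ even, and $\beta$ invariant under conjugation by $O(d)$.

The function $h_\eta$ is smooth for $u\ne0$, satisfies $\partial_th_\eta\ge\eta\|u\|$, and equals $t\|u\|$ for $t\notin(r-\eta,R/2+\eta)$. For $t>0$ it is the support function of a symmetric convex body $S_t$, and its Hessian in $u$ is positive definite on $u^\perp$. Hence $\partial S_t$ is smooth and positively curved, with inverse Gauss map $X(t,u)=\nabla_uh_\eta(t,u)$. These hypersurfaces are disjoint and cover $\R^d\setminus\{0\}$. Since $\langle\partial_tX,u\rangle=\partial_th_\eta>0$, the map $X$ is a diffeomorphism from $(0,\infty)\times\partial B$ onto $\R^d\setminus\{0\}$. The formulas $g(X(t,u))=t$ and $g(0)=0$ thus define an $R$-profile.

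As $\eta\to0$, we have $d_H(S_t,Q_t)\to0$ uniformly in $t$. Given $\delta>0$, Lemma~\ref{lem:comp} therefore applies to $\{S_t\}$ and $(Q_{t_j})$ once $\eta$ is small and the partition is fine. The trajectory from $x$ then passes, in order, within $R\sqrt{2\delta}$ of the $N+1$ vertices of the polygon from $x/2$. Its length is at least that of the polygon minus $2NR\sqrt{2\delta}$. Every polygon has length at least $R/2-r>0$, so one small $\delta$ works for all $x$.
\end{proof}

Consider two curves as in Claim~\ref{cl:all}, and let $R\ge10^5/(\rho\rho')$. Since $4R_0\le10^5/(\rho\rho')$, we may dilate that chain by $R/(2R_0)\ge2$ and apply Claim~\ref{cl:smooth}. We obtain an $R$-profile with
\begin{equation}\label{eq:master}
\ell(g)\ge10^{-6}R\,\min\{V,\rho V'\}.
\end{equation}

To prove (b), let $n=\lfloor(d-2)/6\rfloor$. If $n=0$, the norm will do. Otherwise apply Lemma~\ref{lem:helix}(ii), with $(2,8)$ and $n$ for the first curve, and with $(4,256)$ and $3n$ for the second. Both curves fit in $E$, and
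\[
V=2^{n/2},\qquad\rho=2^{-5n/2}/100,\qquad V'=2^{3n},\qquad\rho'=2^{-21n}/100.
\]
Then $10^5/(\rho\rho')\le10^9\,16^d$, and \eqref{eq:master} gives $\ell(g)\ge10^{-8}2^{n/2}R\ge10^{-9}2^{d/12}R$.

For (a) and (c), apply Lemma~\ref{lem:helix}(i), with $(n,q)$ for the first curve and $(2n,q)$ for the second. By \eqref{eq:master}, there is an $R$-profile with
\begin{equation}\label{eq:nq}
\ell(g)\ge10^{-6}R\Big(\frac{\sqrt q}{625}\Big)^n\qquad\text{whenever}\quad4nq<d\quad\text{and}\quad10^5(25\sqrt q)^{3n}\le R.
\end{equation}

To prove (a), fix $n>2/(3\varepsilon)$, and let $q$ be the largest integer satisfying the last inequality. For large $R$ it is of order $R^{2/(3n)}$, so $q\ge5$ and $4nq<R^\varepsilon\le d$. The bound in \eqref{eq:nq} is then of order $R^{4/3}$. For the remaining bounded range of $R$, use the norm.

To prove (c), fix $q$ so large that $\theta:=\sqrt q/625\ge(25\sqrt q)^{1-3\varepsilon}>1$. Let $n\in\mathbb Z$ be the largest integer satisfying both conditions in \eqref{eq:nq}. Some profile has $\ell(g)\ge10^{-6}R\,\theta^n$; if $n\le0$, take the norm. By maximality of $n$,
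\[
\theta^{n+1}\ge\min\big\{\theta^{d/(4q)},\ (R/10^5)^{1/3-\varepsilon}\big\},
\]
and (c) follows. \hfill$\Box$

\begin{remark}
Let $\sigma(d,R)$ be the supremum, over the foliations in Theorem~\ref{thm:upper}, of the infimum of the lengths of full trajectories. We have shown that $\sigma(d,R)$ is of order $R^{4/3}$ for $d\ge R^\varepsilon$. In contrast, the longest trajectory can be of order $R^2$ when $d$ is large: combine Claims~\ref{cl:cap} and~\ref{cl:smooth} with Lemma~\ref{lem:helix}(i) for $n=1$.

The two theorems and Remark~\ref{rem:exp} also show that $\log(\sigma(d,R)/R)$ is comparable to $\min\{d,\log R\}$, with absolute constants, once this minimum is large. We have not determined the exact exponential rate in $d$, and the base $2^{1/12}$ is not optimized.
\end{remark}

We end with a consequence in infinite dimensions. There a convex gradient orbit may fail to converge in norm \cite{Ba}, and so have infinite length. Stacking our profiles shows that even uniform convergence in norm need not leave a single nonconstant orbit of finite length.

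\begin{corollary}[Convergent orbits of infinite length]\label{cor:hilbert}
There is a $C^\infty$ convex function $f\colon\ell^2\to[0,\infty)$ with Lipschitz gradient, with $f(0)=0$ and $\diam[f\le t]\to0$ as $t\downarrow0$, such that every nonconstant solution of $\dot x=-\nabla f(x)$ on $[0,\infty)$ converges to $0$ in norm and has infinite length.
\end{corollary}
\begin{proof}
Put $r_0=1$. Using Theorem~\ref{thm:main}(a), choose inductively an $R_k$-profile $g_k$ on some $\R^{d_k}$ with $\ell(g_k)\ge R_k/r_{k-1}$, and set $r_k=r_{k-1}/R_k$. Then $r_k\to0$ and $r_k\ell(g_k)\ge1$. For $x=(x',x'')\in\ell^2$, where $x'$ consists of the first $d_k-1$ coordinates, define
\[
G_k(x)=r_k\,g_k\big(x'/r_k,\ \|x''\|/r_k\big).
\]
The function $g_k-\|\cdot\|$ is smooth and even in its last variable. By Whitney's theorem \cite{W}, it is a smooth function of the other variables and the square of the last one. So $G_k$ is smooth off the origin, and each of its derivatives is bounded away from the origin. Let $G=G_k$ on the shell $\{r_k\le\|x\|\le r_{k-1}\}$, and $G(x)=\|x\|$ elsewhere. The pieces all agree with the norm near the separating spheres.

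Given $\Lambda_k>0$, choose a smooth convex function $\varphi_k$ that vanishes on $[0,r_k]$, has derivative $\exp(\Lambda_kt-1/(t-r_k))$ on $(r_k,1]$, and is affine on $[2,\infty)$. For large $\Lambda_k$, the functions $\varphi_k(r_jg_j(\cdot))$ with $j\le k$ are convex, by \eqref{eq:fenchel}. Being even in the last variable, they are nondecreasing in its modulus, so $\varphi_k\circ G_j$ is convex as well. Locally $\varphi_k\circ G$ coincides with one of these finitely many functions. It is therefore convex and $C^\infty$, and its derivatives of every positive order are bounded.

If $\varepsilon_k>0$ tends to zero fast enough, then $f=\sum_k\varepsilon_k\,\varphi_k\circ G$ has the same properties, and $f=\varphi\circ G$ with $\varphi'>0$ on $(0,\infty)$. Each ball $r_kB$ is a sublevel set of $f$. By convexity, $f(x(t))\le\|x(0)\|^2/(2t)$ along a gradient orbit. Hence every orbit tends to $0$, and a nonconstant one crosses all but finitely many shells.

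In the $k$-th shell, $\nabla f(x)$ lies in the span of $x''$ and the first $d_k-1$ coordinate vectors. While crossing this shell, the orbit thus stays in a $d_k$-dimensional subspace on which $G_k$ is an isometric copy of $r_kg_k(\cdot/r_k)$. Each crossing has length at least $r_k\ell(g_k)\ge1$.
\end{proof}

\end{document}
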